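\documentclass[10pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{A short proof of the learning equations for dropout}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analytic theory of dropout of Mori and Mignacco rests on one result: in high
dimension, the order parameters of a two-layer network trained by online stochastic
gradient descent with dropout follow a closed system of ordinary differential
equations. We give a short, self-contained proof. Completing a square shows that the
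equations preserve the cone of covariance matrices. A single one-step inequality then
compares the training process directly with their solution, without an auxiliary
process, localization, or a priori bounds on the iterates. The proof allows both layers
to be trained and the overlap matrix to be singular. It bounds the expected maximal
error on any finite time interval by $O(N^{-1/2})$, where $N$ is the input dimension.
All the Gaussian integrals in the equations are derived as well.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dropout \cite{srivastava} regularizes a neural network by silencing a random set of
hidden units at every update. Mori and Mignacco \cite{MM} analyzed it in a two-layer
teacher--student model trained by online stochastic gradient descent (SGD). Their main
result is that the overlaps and the readout weights obey explicit ordinary differential
equations (ODEs) as the input dimension $N$ diverges. These extend the classical
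equations of Refs.~\cite{biehl,saad}, and the predictions of Ref.~\cite{MM} on optimal
dropout rates, plateaus and specialization are all computed from them.

For the derivation, Ref.~\cite{MM} follows Goldt et al.~\cite{goldt}, who treat the
model without dropout by combining moment estimates with a coupling argument from
Ref.~\cite{wang}. Veiga et al.~\cite{veiga}, working with a fixed readout and assuming
a Lipschitz drift, report gaps in that argument and repair them, in particular by
bounding the student norms. In Ref.~\cite{arnaboldi}, boundedness of the iterates is a
hypothesis. Limit theorems for much wider classes of models have been obtained through
localization and the martingale problem \cite{BGJ}, and through estimates valid up to
an exit time \cite{CPPS}. The most elementary route we know is the general fluid-limit
method \cite{kurtz,darling,warnke}, which stops the process, bounds a martingale and
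applies Gr\"onwall's lemma. It leaves three things to be done for this model. The drift
must be shown to be locally Lipschitz up to the boundary of the cone of covariance
matrices, where both the zero initialization and the plateau of Ref.~\cite{MM} lie. The
solution must be shown to stay in that cone. Finally, a bound in expectation requires
control of the process after it has been stopped, and the drift is quartic in the
readout weights.

Here we settle the first two points in a paragraph each and eliminate the third. The
proof uses two observations. First, the drift of the overlap matrix $\Omega$ is a
positive semidefinite matrix minus $\Omega$. Second, once the eighth power of the
readout error is added to the squared error, the expected growth in one step is at most
a factor $1+C/N$, \emph{from every state}. One-step recursions of this kind are standard
in stochastic approximation \cite{RS}, and elementary moment proofs of mean-field limits
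are known in other settings \cite{armbruster}. Our contribution is to make this device
sufficient for the whole theorem.

Section~\ref{sec:model} sets up the model and states the theorem.
Sections~\ref{sec:drift}--\ref{sec:conv} prove well-posedness and convergence.
Section~\ref{sec:conseq} recovers the early-time and plateau formulas of
Ref.~\cite{MM}, and Section~\ref{sec:concl} concludes. The equations are written in
coordinates, and their integrals evaluated, in Appendix~\ref{app}.

\section{Model and summary of the main results}\label{sec:model}

\subsection{Model definition}

The student has $K$ hidden units, with weights $w_i\in\R^N$, readout $v\in\R^K$ and
activation $g$. The teacher has $M$ units, with fixed weights $w^*_n\in\R^N$, readout
$v^*\in\R^M$ and activation $g^*$. The indices $i,j,k,l$ label student units, $n,n'$
label teacher units, and $a,b$ label units of either kind. We assume that
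\begin{equation}\tag{H}\label{H}
g,\ g',\ g^*\ \text{ are bounded and have bounded continuous first and second derivatives.}
\end{equation}
This includes the choice $g(t)=g^*(t)=\erf(t/\sqrt2)$, for which the equations of
Ref.~\cite{MM} are written. As in Ref.~\cite{veiga}, we collect all overlaps in one
matrix. If $W$ has rows $w_1,\dots,w_K,w_1^*,\dots,w_M^*$, then
\[
\Omega=\frac{WW^\top}{N}=\begin{pmatrix}Q&R\\R^\top&T\end{pmatrix}.
\]
The \emph{order parameters} $m=(\Omega,v)$ belong to the closed convex cone
$\cS=\{\Omega\succeq0\}\times\R^K$. All norms $|\cdot|$ are Euclidean (Frobenius for
matrices).

Each training step draws an input $x\sim\mathcal N(0,I_N)$, a label noise
$\zeta\sim\mathcal N(0,1)$ and masks $s_i\sim\operatorname{Bernoulli}(r)$, independently
of one another and of the past. We write $\av{\cdot}$ for the average over these
variables at fixed weights. The pre-activations $\lambda=Wx/\sqrt N$ have law
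$\mathcal N(0,\Omega)$. The label is $y=\sum_nv_n^*g^*(\lambda_n)+\sigma\zeta$, and the
residual is $\Delta=\sum_js_jv_jg(\lambda_j)-y$. With
\[
\delta_i=-\eta\,s_iv_i\,g'(\lambda_i)\,\Delta,\qquad \delta_n=0,\qquad
u_i=-\eta_v\,s_i\,g(\lambda_i)\,\Delta,
\]
step $\mu$ of SGD with dropout reads
\begin{equation}\label{eq:sgd}
W^{\mu+1}=W^\mu+\frac{\delta x^\top}{\sqrt N},\qquad v^{\mu+1}=v^\mu+\frac uN .
\end{equation}
The \emph{drift} is
\begin{equation}\label{eq:f}
f(m)=\av F,\qquad F=\big(\lambda\delta^\top+\delta\lambda^\top+\delta\delta^\top,\ u\big).
\end{equation}
The generalization error of the unmasked student, rescaled by a factor $r_f$, is
\[
\epsilon_g(m)=\frac12\Big\langle\Big(\sum_nv^*_ng^*(\lambda_n)
-r_f\sum_iv_ig(\lambda_i)\Big)^2\Big\rangle .
\]
Both involve $x$ only through $\lambda\sim\mathcal N(0,\Omega)$, so they are defined on
all of $\cS$ and do not depend on $N$. The model parameters
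$K,M,\eta,\eta_v,\sigma,r,r_f,v^*,g,g^*$ are arbitrary and fixed.

\subsection{Summary of the main results}

\begin{theorem}\label{thm}
Assume \eqref{H}.
\begin{itemize}
\item \textbf{Well-posedness.} For every $m(0)\in\cS$, the equation
$\dd m/\dd\alpha=f(m)$ has exactly one $C^1$ solution $m:[0,\infty)\to\cS$.

\item \textbf{Convergence.} For every $\tau>0$ there is a constant $C$, depending only
on $\tau$, $m(0)$ and the model parameters, with the following property. For all $N$ and
all initial weights $(W^0,v^0)$, deterministic or independent of the examples and masks,
\begin{multline}\label{eq:main}
\E\max_{0\le\mu\le N\tau}\Big(|m^\mu-m(\mu/N)|
+|\epsilon_g(m^\mu)-\epsilon_g(m(\mu/N))|\Big)\\
\le C\Big(N^{-1/2}+\E|m^0-m(0)|+\E|v^0-v(0)|^4\Big).
\end{multline}

\item \textbf{Explicit form.} In coordinates, the equation is the dropout system
\eqref{eq:odeRQ}--\eqref{eq:B}. For $g(t)=g^*(t)=\erf(t/\sqrt2)$, its coefficients and
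$\epsilon_g$ are given by \eqref{eq:I2}--\eqref{eq:I3}.
\end{itemize}
\end{theorem}

The right-hand side of \eqref{eq:main} is $O(N^{-1/2})$ if $m^0=m(0)$. The same is true
for i.i.d.\ Gaussian first-layer weights and $v^0=v(0)$, on taking
$\Omega(0)=\E\,\Omega^0$. Ref.~\cite{MM} states the limit without a rate. The estimate
stated in Ref.~\cite{goldt} for $r=1$ has the same rate as \eqref{eq:main}, with the
maximum outside the expectation.

\section{Results}\label{sec:results}

Below, $C$ denotes a constant that may change from line to line and never depends on
$N$ or $\mu$.

\subsection{One training step}\label{sec:drift}

Multiplying the first update in \eqref{eq:sgd} by its transpose gives the exact identity
\begin{equation}\label{eq:step}
N(m^{\mu+1}-m^\mu)=F+Z,\qquad Z=\Big(\frac{|x|^2}{N}-1\Big)\big(\delta\delta^\top,\ 0\big).
\end{equation}
Since $g$, $g'$ and $g^*$ are bounded,
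\begin{equation}\label{eq:point}
|u|\le C(1+|v|)(1+|\zeta|),\qquad |\delta|\le C(1+|v|)^2(1+|\zeta|).
\end{equation}
Moreover $|F|\le|\lambda|^2+2|\delta|^2+|u|$ and $\av{|\lambda|^4}\le C|\Omega|^2$. The
variable $|x|^2/N$ has mean $1$ and variance $2/N$, and is independent of $\zeta$.
Hence, with $H=1+|\Omega|+|v|^4$,
\begin{equation}\label{eq:mom}
\av{|F|^2}\le CH^2,\qquad \av{|Z|^2}\le CH^2/N,\qquad |f(m)|+\epsilon_g(m)\le CH .
\end{equation}

The next lemma is a weak form of Price's theorem \cite{price}. Its proof needs no
density, so singular matrices cause no difficulty.

\begin{lemma}\label{lem:lip}
The functions $f$ and $\epsilon_g$ are Lipschitz on bounded subsets of $\cS$.
\end{lemma}

\begin{proof}
Both are polynomials in $v$ whose coefficients are linear combinations of Gaussian
averages $\av{h}_\Omega$. Here $h(\lambda)$ is a product of factors $g(\lambda_i)$,
$g'(\lambda_i)$, $g^*(\lambda_n)$ and at most one coordinate $\lambda_a$, so
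$|\nabla^2h(\lambda)|\le C(1+|\lambda|)$. Let $\Omega,P\succeq0$ lie in a bounded set,
and let $z\sim\mathcal N(0,P)$ be independent of $\lambda\sim\mathcal N(0,\Omega)$. The
linear term in the Taylor expansion of $h(\lambda+z)$ has mean zero, so
\[
\big|\av h_{\Omega+P}-\av h_\Omega\big|\le C\,\E\big[(1+|\lambda|+|z|)\,|z|^2\big]\le C|P| .
\]
Given $\Omega,\Omega'\succeq0$, the matrix $\Omega+|\Omega-\Omega'|\,I$ exceeds each of
them by some $P\succeq0$ with $|P|\le C|\Omega-\Omega'|$. Apply the bound twice.
\end{proof}

\subsection{The limiting dynamics}\label{sec:ode}

Since $\Omega=\av{\lambda\lambda^\top}$, we can complete the square in \eqref{eq:f}:
\begin{equation}\label{eq:square}
f(m)=G(m)-m,\qquad
G(m)=\Big(\big\langle(\lambda+\delta)(\lambda+\delta)^\top\big\rangle,\ v+\av u\Big)\in\cS .
\end{equation}
This is a gain--loss form, from which positivity follows as it does in kinetic theory
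\cite{wild}.

\begin{proof}[Proof of well-posedness]
Let $\Pi$ be the nearest-point projection onto $\cS$, which is $1$-Lipschitz. By
Lemma~\ref{lem:lip} and the Picard--Lindel\"of theorem, the equation
$\dot m=G(\Pi m)-m$ has a unique maximal solution starting from $m(0)$. It satisfies
\begin{equation}\label{eq:duhamel}
m(\alpha)=\mathrm e^{-\alpha}m(0)+\int_0^\alpha \mathrm e^{-(\alpha-\beta)}\,G(\Pi m(\beta))\,\dd\beta .
\end{equation}
The right-hand side lies in the closed convex cone $\cS$. Thus $\Pi m=m$ and
$\dot m=f(m)$. Conversely, every $\cS$-valued solution of $\dot m=f(m)$ solves the
projected equation, which gives uniqueness. By \eqref{eq:point} and \eqref{eq:mom},
$|\dot v|\le C(1+|v|)$ and $|\dot\Omega|\le C(1+|\Omega|+|v|^4)$. So first $v$ and then
$\Omega$ are bounded on bounded time intervals, and the solution is global.
\end{proof}

\subsection{Convergence of the order parameters}\label{sec:conv}

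\begin{proof}[Proof of \eqref{eq:main}]
Condition on the initial weights. Constants may now depend on $\tau$ and $m(0)$, but not
on the weights. Let $e^\mu=m^\mu-m(\mu/N)$, let $e_v^\mu$ be its readout component, and
set
\[
V^\mu=|e^\mu|^2+|e_v^\mu|^8+\frac1N .
\]
We show that, whatever the weights at step $\mu\le N\tau-1$,
\begin{equation}\label{eq:key}
\av{V^{\mu+1}}\le\Big(1+\frac CN\Big)V^\mu .
\end{equation}

Drop the superscript $\mu$ from $e$, $e_v$ and $V$, and put $\bar m=m(\mu/N)$. The
solution is bounded on $[0,\tau]$ and $NV\ge1$. So at the state $m^\mu$,
\begin{equation}\label{eq:HV}
H^2\le C(1+V)\le CNV .
\end{equation}
This is the purpose of the eighth power. Next, for every $\mu\le N\tau$,
\begin{equation}\label{eq:fV}
|f(m^\mu)-f(\bar m)|+|\epsilon_g(m^\mu)-\epsilon_g(\bar m)|\le C\sqrt V .
\end{equation}
For $|e|\le1$ this is Lemma~\ref{lem:lip}. For $|e|>1$, the left-hand side is at most
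$CH\le C\sqrt{1+V}\le C\sqrt V$.

Let $D=N(e^{\mu+1}-e^\mu)$. Since $\dot m=f(m)$ is Lipschitz in $\alpha$ on $[0,\tau]$,
Eq.~\eqref{eq:step} gives $D=F+Z-f(\bar m)+O(1/N)$, with a deterministic remainder. By
\eqref{eq:mom}, \eqref{eq:HV} and \eqref{eq:fV}, we have $|\av D|\le C\sqrt V$ and
$\av{|D|^2}\le CNV$. Therefore
\[
\av{|e^{\mu+1}|^2}=|e|^2+\frac2N\,e\cdot\av D+\frac{\av{|D|^2}}{N^2}\le|e|^2+\frac CN V .
\]
For the readout, \eqref{eq:point} gives
$|e_v^{\mu+1}|\le|e_v|+\frac CN(1+|e_v|)(1+|\zeta|)$. By the binomial formula,
\[
\av{|e_v^{\mu+1}|^8}\le|e_v|^8+\frac CN|e_v|^7(1+|e_v|)+\frac C{N^2}(1+|e_v|)^8
\le|e_v|^8+\frac CNV ,
\]
where we used $|e_v|^7\le|e_v|^2+|e_v|^8\le V$ and $(1+|e_v|)^8\le CNV$. Adding the two
estimates proves \eqref{eq:key}.

Iterating \eqref{eq:key} gives $\E V^\mu\le\mathrm e^{C\tau}V^0$, which already yields
the estimate in the form of Ref.~\cite{goldt}. To bring the maximum inside the
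expectation, we use Ville's inequality \cite{ville}: a nonnegative supermartingale $Y$
satisfies $\mathbb P(\max_\mu Y^\mu\ge t)\le\E Y^0/t$. By \eqref{eq:key}, it applies to
$Y^\mu=(1+C/N)^{-\mu}V^\mu$, so
\[
\E\max_{\mu\le N\tau}\sqrt{V^\mu}
\le\int_0^\infty\min\Big\{1,\frac{\mathrm e^{C\tau}V^0}{t^2}\Big\}\dd t
=2\sqrt{\mathrm e^{C\tau}V^0}.
\]
Combine this with $|e^\mu|\le\sqrt{V^\mu}$ and \eqref{eq:fV}, and average
$\sqrt{V^0}\le|e^0|+|e_v^0|^4+N^{-1/2}$ over the initial weights.
\end{proof}

\paragraph{Remark (non-smooth activations).}
If $\Omega(0)$ is invertible, the same proof works when $g$, $g'$ and $g^*$ are merely
bounded and measurable. On $\{\Omega\succ0\}$, the functions $f$ and $\epsilon_g$ are
smooth, by differentiation of the Gaussian density, and this replaces
Lemma~\ref{lem:lip}. Given $\tau$, choose $\gamma>0$ with
$\mathrm e^{-\tau}\Omega(0)\succeq2\gamma I$, and let $\Pi$ project onto
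$\{\Omega\succeq\gamma I\}\times\R^K$. Equation~\eqref{eq:duhamel} gives
$\Omega(\alpha)\succeq\mathrm e^{-\alpha}\Omega(0)$, so $\Pi m=m$ on $[0,\tau]$. By
\eqref{eq:square}, the same lower bound holds for any $\cS$-valued solution, so
uniqueness persists. In the proof of \eqref{eq:fV}, split the cases at $|e|=\gamma$
instead of $|e|=1$. For singular $\Omega(0)$ we do use the third derivative of $g$. With
two derivatives, as assumed in Ref.~\cite{goldt}, the drift need not be Lipschitz: if
$g'(t)=1+|t|^{3/2}$ near $0$, then $\av{g'(\lambda_i)^2}-1$ is of order $Q_{ii}^{3/4}$
as $Q_{ii}\to0$.

\subsection{Early times and the unspecialized phase}\label{sec:conseq}

The two basic closed-form predictions of Ref.~\cite{MM} now follow quickly from the
formulas of Appendix~\ref{app}. They are not needed for Theorem~\ref{thm}. Take the
error-function activation, $T=I$, $v_i=v_n^*=1$, $\eta>0$, $\eta_v=0$ and $r_f=r>0$.

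\paragraph{Early times.} At $Q=R=0$ we have $\delta_i=\sqrt{2/\pi}\,\eta s_iy$, with
$\av{y\lambda_n}=1/\sqrt\pi$ and $\av{y^2}=\nu:=M/3+\sigma^2$. Hence
$\dot R_{in}=\sqrt2\,\eta r/\pi$ and $\dot Q_{ik}=2\eta^2\nu\av{s_is_k}/\pi$, and
\eqref{eq:eg} gives
\[
\dot\epsilon_g(0)=\frac{2K\eta}{\pi^2}\Big[\eta\nu\big(r^3+(K-1)r^4\big)-Mr^2\Big].
\]
Its derivative in $r$ has the sign of the increasing function
$3\eta\nu r+4\eta\nu(K-1)r^2-2M$. The initial decrease is therefore fastest at
\[
r^*=\min\Big\{1,\ \frac{4M}{3\eta\nu+\sqrt{9\eta^2\nu^2+32(K-1)M\eta\nu}}\Big\}.
\]

\paragraph{Unspecialized phase.} Consider the equations to first order in $\eta$, that
is, without the term $B_{ik}$, at the state $R_{in}=R_0>0$, $Q_{ik}=MR_0^2$. There
$\lambda_i=R_0\sum_n\lambda_n$ for every $i$, so $A_{ik}=MR_0A_{in}$ by symmetry. The
state is thus a fixed point exactly when $A_{ii}=0$. This condition reads
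$MI_3(i,i,n)=\kappa I_3(i,i,i)$, with $\kappa=1+(K-1)r$. By \eqref{eq:I3}, it is
equivalent to $1+2MR_0^2=\kappa^2R_0^2\big(2+(2M-1)R_0^2\big)$, whose only positive
solution is given by
\[
R_0^{-2}=\kappa^2-M+\sqrt{M^2+\kappa^2(\kappa^2-1)} .
\]
Substitution in \eqref{eq:eg} gives the height of the plateau.

\section{Conclusions}\label{sec:concl}

The dropout equations of Ref.~\cite{MM} follow from the square \eqref{eq:square} and the
one-step inequality \eqref{eq:key}. Because that inequality holds from every state, the
training process never has to be confined to a bounded set. The estimates use nothing
about the masks except that they are bounded and freshly drawn, and the case $r=1$
proves the classical equations of Refs.~\cite{biehl,saad,goldt}.

The theorem concerns fixed widths and finite time intervals. It does not describe the
escape of SGD from a symmetric plateau on time scales that grow with $N$. The
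perturbative and stability calculations of Ref.~\cite{MM} are statements about the
limiting ODEs, and we have not revisited them.

\appendix

\section{Equations for the training dynamics}\label{app}

We prove the last part of Theorem~\ref{thm}.

\paragraph{Coordinates.} Write $g_i=g(\lambda_i)$, $g_i'=g'(\lambda_i)$ and
$g_n=g^*(\lambda_n)$, and define
\[
I_2(a,b)=\av{g_ag_b},\quad J_2(i,k)=\av{g_i'g_k'},\quad
I_3(i,a,b)=\av{g_i'\lambda_ag_b},\quad I_4(i,k,a,b)=\av{g_i'g_k'g_ag_b}.
\]
Since $s_i^2=s_i$, the moments of the masks are
$r_{ij\cdots l}:=\av{s_is_j\cdots s_l}=r^{|\{i,j,\dots,l\}|}$. The variables $s$,
$\zeta$ and $\lambda$ are independent. Expanding $\Delta$ in \eqref{eq:f} therefore
gives $\dot T=0$ and
\begin{align}
\dot R_{in}&=A_{in},\qquad \dot Q_{ik}=A_{ik}+A_{ki}+B_{ik},\label{eq:odeRQ}\\
\dot v_i&=\eta_v\Big[r\sum_nv_n^*I_2(i,n)-\sum_jr_{ij}v_jI_2(i,j)\Big],\label{eq:odev}
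\end{align}
where $A_{ia}=\av{\delta_i\lambda_a}$ and $B_{ik}=\av{\delta_i\delta_k}$ are
\begin{align}
A_{ia}&=\eta v_i\Big[r\sum_nv_n^*I_3(i,a,n)-\sum_jr_{ij}v_jI_3(i,a,j)\Big],\\
B_{ik}&=\eta^2v_iv_k\Big[r_{ik}\sum_{n,n'}v_n^*v_{n'}^*I_4(i,k,n,n')
-2\sum_{j,n}r_{ikj}v_jv_n^*I_4(i,k,j,n)\notag\\
&\hspace{5em}+\sum_{j,l}r_{ikjl}v_jv_lI_4(i,k,j,l)+r_{ik}\sigma^2J_2(i,k)\Big].\label{eq:B}
\end{align}
These are the equations of Ref.~\cite[Appendix A]{MM}.

\paragraph{Gaussian integrals.} Let $g(t)=g^*(t)=\erf(t/\sqrt2)$. The closed forms below
go back to Refs.~\cite{biehl,saad}. We derive them from the standard representation
\[
g(t)=\E\sgn(t+z),\qquad g'(t)=2\varphi(t),
\]
where $z$ is a standard Gaussian variable and $\varphi$ is its density. Number the
arguments of the integral $1,2,\dots$, allowing repeated units, and put
$c_{pq}=\av{\lambda_p\lambda_q}$. Give each argument its own independent copy $z_p$ of
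$z$. The vector $X$ with entries $X_p=\lambda_p+z_p$ is Gaussian with covariance $c+I$,
which is always invertible.

A centered Gaussian pair with correlation $\rho$ is, up to scaling, the projection of an
isotropic planar vector on two directions at angle $\arccos\rho$. Its signs differ with
probability $\arccos(\rho)/\pi$, so their product has mean $\frac2\pi\arcsin\rho$. This
is Sheppard's formula \cite{sheppard}. Applied to $(X_1,X_2)$, it gives
\begin{equation}\label{eq:I2}
I_2=\frac2\pi\arcsin\frac{c_{12}}{\sqrt{(1+c_{11})(1+c_{22})}} .
\end{equation}
This also evaluates the generalization error, since
\begin{equation}\label{eq:eg}
\epsilon_g=\frac{r_f^2}2\sum_{i,k}v_iv_kI_2(i,k)+\frac12\sum_{n,n'}v_n^*v_{n'}^*I_2(n,n')
-r_f\sum_{i,n}v_iv_n^*I_2(i,n).
\end{equation}

The density of $X$ at a point $\xi$ is $\av{\prod_p\varphi(\xi_p-\lambda_p)}$. Set
$\xi_1=\xi_2=0$ and integrate against a bounded function $\psi(\xi_3,\xi_4)$. The density
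of $(X_1,X_2)$ at the origin is $1/(2\pi\sqrt{\Lambda_4})$, where
$\Lambda_4=(1+c_{11})(1+c_{22})-c_{12}^2$, so
\[
\E\big[g'(\lambda_1)g'(\lambda_2)\,\psi(X_3,X_4)\big]
=\frac{2}{\pi\sqrt{\Lambda_4}}\ \E\big[\psi(X_3,X_4)\,\big|\,X_1=X_2=0\big].
\]
Under this conditioning, $(X_3,X_4)$ is centered Gaussian, and its covariance is the
Schur complement
\[
\Gamma_{pq}=\mathbf 1_{p=q}+c_{pq}
-\frac{(1+c_{22})c_{1p}c_{1q}+(1+c_{11})c_{2p}c_{2q}-c_{12}(c_{1p}c_{2q}+c_{2p}c_{1q})}{\Lambda_4},
\qquad p,q\in\{3,4\}.
\]
The choices $\psi=1$ and $\psi=\sgn\xi_3\,\sgn\xi_4$ give
\begin{equation}\label{eq:I4}
J_2=\frac2{\pi\sqrt{\Lambda_4}},\qquad
I_4=\frac4{\pi^2\sqrt{\Lambda_4}}\arcsin\frac{\Gamma_{34}}{\sqrt{\Gamma_{33}\Gamma_{44}}} .
\end{equation}
In the notation of Ref.~\cite{MM},
$(\Lambda_0,\Lambda_1,\Lambda_2)=\Lambda_4\,(\Gamma_{34},\Gamma_{33},\Gamma_{44})$.

Finally, let $h=g'(\lambda_1)g(\lambda_3)$. Gaussian integration by parts,
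$\av{\lambda_ph}=\sum_qc_{pq}\av{\partial_qh}$, holds for any covariance. Since
$g''(t)=-tg'(t)$, it gives
$\av{\lambda_ph}=-c_{1p}\av{\lambda_1h}+c_{p3}J_2(1,3)$. The case $p=1$ yields
$\av{\lambda_1h}=c_{13}J_2(1,3)/(1+c_{11})$, and the case $p=2$ then yields
\begin{equation}\label{eq:I3}
I_3=\frac2{\pi\sqrt{(1+c_{11})(1+c_{33})-c_{13}^2}}
\Big(c_{23}-\frac{c_{12}c_{13}}{1+c_{11}}\Big).
\end{equation}
This completes the proof of Theorem~\ref{thm}.\qed

\medskip
These expressions agree with those of Ref.~\cite{MM}, except that $I_2$ is misprinted
there, with prefactor $1/\pi$ and with $c_{12}$ in place of $c_{22}$. As a check on
\eqref{eq:I2}, $g(\lambda)$ is uniform on $[-1,1]$ when $\lambda$ is standard Gaussian,
so $\av{g^2}=1/3=\frac2\pi\arcsin\frac12$. The misprint affects only the readout equation
\eqref{eq:odev}, which plays no role in the analysis of Ref.~\cite{MM}, where $\eta_v=0$.

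\end{document}
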